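\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newdefinition{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A counting proof of the moment formulas for Tree Pólya Splitting distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short proof of the formula of Valiquette, Peyhardi, Marchand, Toulemonde and Mortier for the joint factorial moments of a Tree Pólya Splitting distribution.
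Their product over the partition tree is the probability that a given list of individuals, sent through a tree of urns, reaches a given list of leaves.
The formula follows by counting such lists.
The argument needs no induction on the tree and no summation identity, and it treats hypergeometric, multinomial and Dirichlet-multinomial splits together.
The covariances are obtained by following two individuals, and the marginal probabilities by inclusion--exclusion.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

Species abundances and sequencing data are often described in two stages, by drawing a total count and then sharing it among categories.
This is the principle of the sums and shares model of \cite{JM} and of the splitting models of \cite{PFD}.
Valiquette et al.\ \cite{V} repeat the sharing along a partition tree, with a Pólya distribution at each internal node.
The resulting \textit{Tree Pólya Splitting} distributions can have covariances of different signs.
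The central result behind this fact is a product formula for the joint factorial moments \cite[Proposition 10]{V}, together with the covariance and correlation formulas \cite[Propositions 12, 13 and 15]{V}.
No statement of \cite{V} is labeled as a theorem, and we regard these formulas as its main theorem.

The proof in \cite{V} starts from the moments of a single split, which come from the Chu--Vandermonde identity.
It then removes the deepest siblings of the tree, one group at a time, by conditional independence.
A second reduction carries each covariance up to a common ancestor.
More recently, Moudjieu et al.\ \cite[Appendix A1]{Mou} obtained the univariate factorial moments of a zero-inflated binary version, also by induction along the tree.
Another route exists when no split is hypergeometric.
The model is then a mixture of multinomials, and one can combine the multinomial moments with those of the Dirichlet-tree distribution of \cite{Dennis}; see \cite[Section 2]{WB} for the latter.
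That argument is short, but it does not cover the whole class, as our running example will show.

In this article, we obtain the full result by counting individuals.
The tools are classical.
Urns with reinforcement go back to \cite{EP}, and Pólya Splitting is described as an urn model with a random number of draws in \cite{Talk}.
Trees of Pólya urns, and the exchangeability of the sequences they produce, are found in Mauldin and Williams \cite{MW} and Mauldin, Sudderth and Williams \cite{MSW}.
Reading a factorial moment as an expected number of ordered tuples is a standard device; see for example \cite{Iyer}.
Our contribution is to observe that these ideas, with urns that may also stay constant or lose weight, replace the single-split computation and both reductions along the tree.

Section 1 recalls the model and represents it by urns.
Section 2 gives the factorial moments and the covariances, and then recovers the results of \cite{V} on marginals.
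The proofs are collected in the Appendix and use no result of \cite{V}.
The first two make up the entire proof of the moment formula, and the third gives the covariances.

\section{Tree Pólya Splitting distributions}

\subsection{Definitions and notations}

We keep the notations of \cite{V}.
For $\by \in \mathbb{N}^J$ and $A \subseteq \Omega = \{1,\dots,J\}$, write $\by_A = (y_j)_{j \in A}$ and $\abs{\by_A} = \sum_{j\in A} y_j$.
The generalized factorial is $(\theta)_{(n,c)} = \prod_{i=0}^{n-1}(\theta+ic)$.
The falling and rising factorials are $(\theta)_{(n)} = (\theta)_{(n,-1)}$ and $(\theta)_n = (\theta)_{(n,1)}$, and $(\by)_{(\br)} = \prod_j (y_j)_{(r_j)}$.

A \textit{partition tree} $\mathfrak{T}$ has root $\Omega$ and leaves $\{1\},\dots,\{J\}$.
Each internal node $A \in \mathfrak{I}$ is partitioned by its set of children $\mathfrak{C}_A$, which has at least two elements.
The node $A$ carries a type $c_A \in \{-1,0,1\}$ (hypergeometric, multinomial or Dirichlet-multinomial) and positive parameters $\bth_A = (\theta_C)_{C\in\mathfrak{C}_A}$ with sum $\abs{\bth_A}$.
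These parameters are integers when $c_A=-1$.
The \textit{path} of a node $A$ is the sequence $A = A_0, A_1, \dots, A_K = \Omega$ of its successive parents.

The total has distribution $\mathcal{L}$ on $\mathbb{N}$, with factorial moments $\mu_k$, and $m \leq \infty$ is the supremum of its support.
The largest count that a node $A$ can receive is
$$m_A = \min\big(\{m\} \cup \{\theta_B : B \supseteq A \text{ is a child of a hypergeometric node}\}\big).$$
For all the splits to be defined, one needs $m_A \leq \abs{\bth_A}$ whenever $c_A=-1$, and we assume nothing more.

\begin{definition}[Tree Pólya Splitting distribution]
We write $\bY \sim \mathcal{TP}_{\Delta_n}(\mathfrak{T};\bth,\mathbf{c}) \underset{n}{\wedge} \mathcal{L}$ if $\abs{\bY} \sim \mathcal{L}$ and, for $\by \in \mathbb{N}^J$ with $\abs{\by}=n$,
\begin{equation}
\label{eq:def}
\PP(\bY=\by) = \PP(\abs{\bY}=n) \prod_{A\in\mathfrak{I}} \frac{\abs{\by_A}!}{(\abs{\bth_A})_{(\abs{\by_A},c_A)}} \prod_{C\in\mathfrak{C}_A} \frac{(\theta_C)_{(\abs{\by_C},c_A)}}{\abs{\by_C}!}.
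\end{equation}
\end{definition}

Throughout the paper, $\bY$ has this distribution.
The factorial of each internal node other than the root appears in \eqref{eq:def} once as a numerator and once as a denominator, a cancellation familiar from the Dirichlet-tree case (see for example \cite[Appendix F.4]{Bal}).
Hence
\begin{equation}
\label{eq:w}
\PP(\bY=\by) = \PP(\abs{\bY}=n)\,\frac{n!}{y_1!\cdots y_J!}\, w(\by),
\qquad
w(\br) := \prod_{A\in\mathfrak{I}} \frac{\prod_{C\in\mathfrak{C}_A}(\theta_C)_{(\abs{\br_C},c_A)}}{(\abs{\bth_A})_{(\abs{\br_A},c_A)}}.
\end{equation}
A denominator vanishes only if $c_A=-1$ and $\abs{\br_A}>\abs{\bth_A}$.
Some child then has $\abs{\br_C}>\theta_C$, so the numerator vanishes too.
Such ratios are always read as $0$.

\subsection{Urn representation}

\begin{definition}[Tree of urns]
Place an urn at each internal node $A$, in which the child $C$ has initial weight $\theta_C$.
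Individuals enter at the root one after another.
An individual at $A$ moves to a child drawn with probability proportional to its current weight, and $c_A$ is added to that weight.
We denote by $X_t\in\Omega$ the leaf reached by the $t$-th individual, for integers $1 \leq t \leq m$.
\end{definition}

At most $m_A$ individuals visit $A$, so nobody meets an empty urn.
We say that a word $(x_1,\dots,x_k)\in\Omega^k$ has \textit{count vector} $\br$ if each letter $j$ occurs in it $r_j$ times.
The product $w$ has the following meaning.

\begin{proposition}
\label{prop:urn}
For any word $(x_1,\dots,x_k)$ of length $k \leq m$ with count vector $\br$,
\begin{equation}
\label{eq:word}
\PP(X_1=x_1,\dots,X_k=x_k) = w(\br).
\end{equation}
If $N\sim\mathcal{L}$ is independent of the urns, then the count vector of $(X_1,\dots,X_N)$ is distributed as $\bY$.
\end{proposition}

From now on, we take $\bY$ to be this count vector.

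\medskip
\noindent\textbf{Running example}

\noindent Let $J=4$ and $N=4$.
The root is Dirichlet-multinomial, with children $\{1,2\}$ and $\{3,4\}$ of weight $1$ each.
The node $\{1,2\}$ is hypergeometric with $\theta_1=\theta_2=2$, and $\{3,4\}$ is multinomial with $\theta_3=\theta_4=1$.
The words $(1,2,3)$ and $(1,3,2)$ have probabilities
$$\Big(\frac12\cdot\frac24\Big)\Big(\frac23\cdot\frac23\Big)\Big(\frac14\cdot\frac12\Big) = \frac1{72}
\qquad\text{and}\qquad
\Big(\frac12\cdot\frac24\Big)\Big(\frac13\cdot\frac12\Big)\Big(\frac24\cdot\frac23\Big) = \frac1{72}.$$
The same numerators and denominators occur, in a different order.
Notice that $Y_1$ can equal $1$ but not $4$, so this distribution is not a mixture of multinomials.

\section{Properties}

\subsection{Factorial moments}

We can now state the moment formula \cite[Proposition 10]{V}.

\begin{proposition}[Main result]
\label{prop:main}
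For every $\br\in\mathbb{N}^J$, with both sides possibly infinite,
$$\E[(\bY)_{(\br)}] = \mu_{\abs{\br}}\, w(\br) = \mu_{\abs{\br}} \prod_{A\in\mathfrak{I}} \frac{\prod_{C\in\mathfrak{C}_A}(\theta_C)_{(\abs{\br_C},c_A)}}{(\abs{\bth_A})_{(\abs{\br_A},c_A)}}.$$
\end{proposition}

The first factor is the expected number of lists of $\abs{\br}$ distinct individuals.
The second is the probability that one such list spells a fixed word with count vector $\br$.
In the running example, $\E[Y_1Y_2Y_3] = (4\cdot3\cdot2)/72 = 1/3$.
Asking only that the individuals pass through a given node yields \cite[Corollary 11]{V}.

\begin{corollary}
\label{cor:subsum}
For any node $A$ with path $A_0,\dots,A_K$ and any $k \in \mathbb{N}$,
$$\E\big[(\abs{\bY_A})_{(k)}\big] = \mu_k\, u_A(k), \qquad
u_A(k) := \prod_{\ell=1}^K \frac{(\theta_{A_{\ell-1}})_{(k,c_{A_\ell})}}{(\abs{\bth_{A_\ell}})_{(k,c_{A_\ell})}}.$$
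Moreover, $u_A(k) = \PP(X_1,\dots,X_k\in A)$ for $k\leq m$.
\end{corollary}

\subsection{Covariance and Correlation}

The covariances in \cite{V} are expressed through the constants
$$\gamma_A = \prod_{\ell=1}^K \frac{\theta_{A_{\ell-1}}}{\abs{\bth_{A_\ell}}}
\qquad\text{and}\qquad
\delta_A = \prod_{\ell=1}^K \frac{\theta_{A_{\ell-1}}+c_{A_\ell}}{\abs{\bth_{A_\ell}}+c_{A_\ell}}.$$
In the tree of urns, $\gamma_A$ is the probability that the first individual reaches $A$, and $\delta_A$ is the conditional probability that the second one follows it there.

\begin{proposition}
\label{prop:cov}
Suppose $\mu_2<\infty$.
If $A$ and $B$ are disjoint nodes and $S$ is the smallest node containing both, then
\begin{equation}
\label{eq:cov}
\Cov(\abs{\bY_A},\abs{\bY_B}) = \gamma_A\gamma_B\, Q_S, \qquad
Q_S := \frac{\abs{\bth_S}}{\abs{\bth_S}+c_S}\,\frac{\delta_S}{\gamma_S}\,\mu_2-\mu_1^2.
\end{equation}
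If instead $A\subseteq B$, then
\begin{equation}
\label{eq:nested}
\Cov(\abs{\bY_A},\abs{\bY_B}) = \gamma_A V_B, \qquad V_B := \delta_B\mu_2+\mu_1(1-\gamma_B\mu_1).
\end{equation}
\end{proposition}

For two leaves $i \neq j$, equation \eqref{eq:cov} is \cite[Proposition 13]{V}.
The children $C_i \ni i$ and $C_j\ni j$ of $S$ give the same factor $Q_S$, and \eqref{eq:nested} gives $\mathrm{Var}(Y_i)=\gamma_iV_i$.
Therefore
$$\Cov(Y_i,Y_j) = \frac{\gamma_i\gamma_j}{\gamma_{C_i}\gamma_{C_j}}\Cov(\abs{\bY_{C_i}},\abs{\bY_{C_j}})
\qquad\text{and}\qquad
\mathrm{Corr}(Y_i,Y_j) = \sqrt{\frac{\gamma_i\gamma_j}{V_iV_j}}\;Q_S,$$
the latter when the variances are positive.
These are Propositions 12 and 15 of \cite{V}, and they hold for sibling leaves as well.

Next, let $C$ and $C'$ be siblings, and let $D$ be a node contained in neither.
Either $D$ contains their parent, or it is disjoint from both and forms with each the same node $S$.
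By \eqref{eq:nested} or \eqref{eq:cov} respectively,
$$\theta_{C'}\,\Cov(\abs{\bY_C},\abs{\bY_D}) = \theta_C\,\Cov(\abs{\bY_{C'}},\abs{\bY_D}).$$
This is \cite[Corollary 14]{V}.
The condition $D \notin \{C, C'\}$ is left implicit there; it is needed, as two leaves with a fixed total show.

\medskip
\noindent\textbf{Running example}

\noindent Here $\mu_1=4$, $\mu_2=12$, and $\gamma_j=1/4$ for every leaf.
Both children of the root have $\gamma_S=1/2$ and $\delta_S=2/3$.
Equation \eqref{eq:cov} produces all three signs:
$$\Cov(Y_1,Y_2)=\frac13,\qquad \Cov(Y_3,Y_4)=0,\qquad \Cov(Y_1,Y_3)=-\frac12.$$

\subsection{Marginals}

The same representation gives the remaining results of \cite[Section 2.2.1]{V}, which are not needed for the moments.
Let $\mathcal{P}^{[c]}_n(\theta,\tau)$ be the distribution with probabilities $\binom{n}{y}(\theta)_{(y,c)}(\tau)_{(n-y,c)}/(\theta+\tau)_{(n,c)}$ for $0 \leq y \leq n$.
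A \textit{Pólya thinning} replaces a count $n$ by a draw from this distribution.
It is binomial with probability $\theta/(\theta+\tau)$ when $c=0$, and beta-binomial when $c=1$.

\begin{proposition}
\label{prop:marg}
Let $A$ be a node with path $A_0,\dots,A_K$.
\begin{itemize}
\item[(i)] The distribution of $\abs{\bY_A}$ is obtained from $\mathcal{L}$ by the successive thinnings $\mathcal{P}_n^{[c_{A_\ell}]}(\theta_{A_{\ell-1}},\abs{\bth_{A_\ell}}-\theta_{A_{\ell-1}})$, for $\ell=K,\dots,1$.
If $A$ is internal, then $\bY_A$ is Tree Pólya Splitting on the subtree rooted at $A$, with this total and with the parameters of that subtree.
\item[(ii)] For $s$ in the support of $\mathcal{L}$ and $0\leq n\leq s$,
\begin{equation}
\label{eq:ie}
\PP(\abs{\bY_A}=n \mid N=s) = \binom{s}{n}\sum_{k=0}^{s-n}(-1)^k\binom{s-n}{k}\,u_A(n+k).
\end{equation}
\end{itemize}
\end{proposition}

Part (i) contains Propositions 5 and 6 of \cite{V}.
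Now suppose that the path consists, in any order, of $M$ beta-binomial thinnings with parameters $(a_i,b_i)$ and of binomial thinnings whose probabilities have product $\pi$.
Every such chain of thinnings occurs along a path of some binary tree.
With $(\ba)_k = \prod_i (a_i)_k$, we have $u_A(k) = \pi^k(\ba)_k/(\ba+\bb)_k$.
We abbreviate the generalized hypergeometric series ${}_{M+1}F_M$ by
$$F_n(x;z) := \sum_{k\geq0}\frac{(x)_k\,(\ba+n\mathbf{1})_k}{(\ba+\bb+n\mathbf{1})_k}\,\frac{z^k}{k!}, \qquad \mathbf{1} = (1,\dots,1),$$
and we write $\mathcal{NB}(\alpha,p)$ for the distribution with probabilities $(\alpha)_s\,p^s(1-p)^\alpha/s!$.

\begin{corollary}
\label{cor:pmf}
For such a path, the following hold.
\begin{itemize}
\item[(i)] If $N=m$ is fixed, then $\PP(\abs{\bY_A}=n) = \binom{m}{n}u_A(n)\,F_n(n-m;\pi)$ for $0 \leq n \leq m$.
\item[(ii)] If $N\sim\mathcal{NB}(\alpha,p)$, then
$$\PP(\abs{\bY_A}=n) = u_A(n)\,\frac{(\alpha)_n}{n!}\,p^n(1-p)^\alpha\sum_{i\geq0}\frac{(\alpha+n)_i}{i!}\,p^i\,F_n(-i;\pi).$$
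When $q=p/(1-p)$ satisfies $\pi q<1$, this equals $u_A(n)\,(\alpha)_n\,q^n\,F_n(\alpha+n;-\pi q)/n!$.
\item[(iii)] If $N\sim\mathcal{NB}(\alpha,p)$, the distribution of $\abs{\bY_A}$ is unchanged when the binomial thinnings are removed and $p$ is replaced by $p' = p\pi/(1-p(1-\pi))$.
\end{itemize}
\end{corollary}

Parts (i) and (iii) are Propositions 9 and 7 of \cite{V}.
Part (ii) with $\pi=1$ is its Proposition 8, the condition $\pi q<1$ then being $p<1/2$.
In the running example, $u_{\{1\}}(k)$ equals $1$, $1/4$, $1/18$, $0$, $0$ for $k=0,\dots,4$, so \eqref{eq:ie} shows that $Y_1$ is uniform on $\{0,1,2\}$.

\section*{Discussion and perspectives}

The same product $w$ appears in the probabilities and in the factorial moments of a Tree Pólya Splitting distribution.
The reason is that it is the probability of a word, spelled by all the individuals in the first case and by a few of them in the second.
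With this reading, the Chu--Vandermonde identity and the reductions along the tree are unnecessary, and the formula for a single split becomes a special case instead of an input.
For the marginal probabilities, \cite{V} uses an induction on generating functions, a binomial summation lemma, an integral representation and a formula of Nørlund.
Here the hypergeometric series is simply the sum \eqref{eq:ie}.

The counting step uses only exchangeability, so it applies to other splits.
Suppose the nodes hold independent exchangeable sequences of draws, each visitor taking the next unused draw.
Then \eqref{eq:word} holds with $w(\br)$ equal to the product, over $A$, of the probability of one given sequence of draws at $A$ with counts $(\abs{\br_C})_{C\in\mathfrak{C}_A}$.
The identity $\E[(\bY)_{(\br)}]=\mu_{\abs{\br}}w(\br)$ follows as before.
This covers the zero-inflated splits of \cite{Mou}, which mix an urn sequence with two constant sequences.

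\section*{Appendix - Proofs of Propositions}

\subsection*{Proof of Proposition \ref{prop:urn}}

The word determines every draw, and its probability is the product over these draws of the drawn weight divided by the total weight of the urn.
The urn at $A$ is used $\abs{\br_A}$ times, with successive totals $\abs{\bth_A}, \abs{\bth_A}+c_A,\dots$
Its child $C$ is drawn $\abs{\br_C}$ times, with successive weights $\theta_C,\theta_C+c_A,\dots$
The product is therefore $w(\br)$.
(If the word asks for a child whose weight has fallen to zero, both sides of \eqref{eq:word} vanish.)
Finally, $n!/(y_1!\cdots y_J!)$ words have count vector $\by$, which gives \eqref{eq:w}.\qed

\subsection*{Proof of Proposition \ref{prop:main} and Corollary \ref{cor:subsum}}

For $B_1,\dots,B_k\subseteq\Omega$, let $Z(B_1,\dots,B_k)$ be the number of lists $(t_1,\dots,t_k)$ of distinct indices in $\{1,\dots,N\}$ such that $X_{t_i}\in B_i$ for all $i$.
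Given $N=n$, there are $(n)_{(k)}$ lists of distinct indices.
All are equally likely to qualify, since by \eqref{eq:word} the probability of a word of length $n$ does not depend on the order of its letters.
Hence
\begin{equation}
\label{eq:count}
\E[Z(B_1,\dots,B_k)] = \mu_k\,\PP(X_1\in B_1,\dots,X_k\in B_k),
\end{equation}
where the right-hand side is read as $0$ if $k>m$, in which case $\mu_k=0$.

Fix a word $(x_1,\dots,x_k)$ with count vector $\br$.
A list spells it when, for each $j$, the $r_j$ positions of the letter $j$ are filled by distinct individuals among the $Y_j$ at leaf $j$.
Thus $Z(\{x_1\},\dots,\{x_k\}) = (\bY)_{(\br)}$, and \eqref{eq:count} with \eqref{eq:word} proves the proposition.

For the corollary, $Z(A,\dots,A) = (\abs{\bY_A})_{(k)}$.
If the first $t$ individuals have all reached $A$, the next one does so with probability $\prod_{\ell}(\theta_{A_{\ell-1}}+tc_{A_\ell})/(\abs{\bth_{A_\ell}}+tc_{A_\ell})$.
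The product over $t=0,\dots,k-1$ is $u_A(k)$.\qed

\subsection*{Proof of Proposition \ref{prop:cov}}

Separating pairs of distinct individuals from repeated ones gives $\abs{\bY_A}\abs{\bY_B} = Z(A,B)+Z(A\cap B)$.
By \eqref{eq:count},
$$\Cov(\abs{\bY_A},\abs{\bY_B}) = \mu_2\,\gamma_A\,\PP(X_2\in B\mid X_1\in A)+\mu_1\,\PP(X_1\in A\cap B)-\mu_1^2\,\gamma_A\gamma_B.$$
If $A\subseteq B$, the two probabilities are $\delta_B$ and $\gamma_A$, which gives \eqref{eq:nested}.
If $A$ and $B$ are disjoint, the second probability is $0$.
For the first, the second individual follows the first one down to $S$ with probability $\delta_S$.
From there to $B$ it meets only initial weights, except that the total at $S$ has become $\abs{\bth_S}+c_S$.
Hence
$$\PP(X_2\in B\mid X_1\in A) = \delta_S\cdot\frac{\abs{\bth_S}}{\abs{\bth_S}+c_S}\cdot\frac{\gamma_B}{\gamma_S},$$
which gives \eqref{eq:cov}.\qed

\subsection*{Proof of Proposition \ref{prop:marg}}

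(i) An urn is modified only by its own draws.
Its sequence of draws can thus be generated in advance, independently of $N$ and of the other urns, with the $i$-th visitor using the $i$-th draw.
For an internal node $B$, the count $\abs{\bY_B}$ depends only on $N$ and on the urns strictly above $B$.
Given $\abs{\bY_B}=n$, the vector $\bY_B$ therefore results from sending $n$ individuals through the subtree rooted at $B$, and Proposition \ref{prop:urn} gives its distribution.
Likewise, for a child $C$ of $B$, the count $\abs{\bY_C}$ is the number of occurrences of $C$ among the first $n$ draws at $B$.
Merging the other children leaves an urn with the two weights $\theta_C$ and $\abs{\bth_B}-\theta_C$.
By Proposition \ref{prop:urn} for two leaves, this count follows $\mathcal{P}_n^{[c_B]}(\theta_C,\abs{\bth_B}-\theta_C)$.
It remains to compose these steps along the path.

(ii) By \eqref{eq:word}, the $\binom{s}{n}$ possible sets of visitors of $A$ are equally likely.
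With $I_t$ the indicator of $X_t\in A$, each has probability $\E[I_1\cdots I_n(1-I_{n+1})\cdots(1-I_s)]$.
Expand this product.
Any product of $n+k$ distinct indicators has expectation $u_A(n+k)$, by exchangeability and Corollary \ref{cor:subsum}.\qed

\subsection*{Proof of Corollary \ref{cor:pmf}}

(i) In \eqref{eq:ie} with $s=m$, substitute
$$(-1)^k\binom{m-n}{k} = \frac{(n-m)_k}{k!}
\qquad\text{and}\qquad
u_A(n+k) = u_A(n)\,\pi^k\frac{(\ba+n\mathbf{1})_k}{(\ba+\bb+n\mathbf{1})_k}.$$

(ii) The first formula is the average of (i) over the totals $n+i$, because
$$\PP(N=n+i)\binom{n+i}{n} = \frac{(\alpha)_n}{n!}\,\frac{(\alpha+n)_i}{i!}\,p^{n+i}(1-p)^\alpha.$$
For the second, note that $\binom{s}{n}\binom{s-n}{k} = (s)_{(n+k)}/(n!\,k!)$.
Averaging \eqref{eq:ie} term by term gives
$$\PP(\abs{\bY_A}=n) = \frac{1}{n!}\sum_{k\geq0}\frac{(-1)^k}{k!}\,\mu_{n+k}\,u_A(n+k), \qquad \mu_{n+k} = (\alpha)_n(\alpha+n)_k\,q^{n+k}.$$
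The interchange of sums is justified by absolute convergence, since $u_A(n+k)\leq\pi^{n+k}$ and $\pi q<1$.
The expression for $u_A(n+k)$ in (i) now gives the stated series.

(iii) There is nothing to prove if $\pi=1$.
Otherwise, \eqref{eq:ie} depends on the path only through $u_A$, so we may apply one binomial thinning with probability $\pi$ first, and the $M$ beta-binomial thinnings afterwards.
The first thinning replaces $z$ by $1-\pi+\pi z$ in the generating function $((1-p)/(1-pz))^\alpha$ of $N$.
The result is $((1-p')/(1-p'z))^\alpha$, the generating function of $\mathcal{NB}(\alpha,p')$.\qed

\end{document}
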